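# On the optimal convergence rates of asynchronous fixed-point algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— For pseudo-contractions in the block-maximum norm, the classical asynchronous iteration converges at a polynomial rate when update intervals are bounded and the delay at time $t$ is at most $\alpha t$, $0<\alpha<1$. This paper determines how far that rate can be improved by algorithms in which each node evaluates its own block of the map once per update, with unrestricted messages and local computation. For $m\ge2$ blocks of fixed sizes $n_i$ summing to $n$, and known bounds on the modulus and the fixed point, the optimal worst-case error is**

$$\exp\left(-\frac{(1+o(1))\ln^2t}{2d\,\ln\frac1{1-\alpha}}\right),\qquad d=n-\frac1n\sum_{i=1}^m n_i^2 .$$

**We also find sharp exponents for delays of order $t^\delta$, $0<\delta<1$, and for constant delays much longer than the update intervals. One deterministic algorithm attains all of them without knowing the delays. The lower bounds cover randomized algorithms and, for scalar blocks, contractive interference functions. If the dimension may grow like $\ln^2t$, the classical polynomial rate is optimal.**

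## I. INTRODUCTION

A node in a slow network can execute many updates while it waits for news from the others. In the classical asynchronous iteration, these updates contribute nothing to the worst-case guarantee: the error bound shrinks by the contraction modulus once per exchange of information, however long the exchange takes. We ask whether the waiting time can be put to better use, and by how much.

The convergence theory of asynchronous iterations goes back to [1], [2] and is developed in [3]. Feyzmahdavian and Johansson [4] obtained explicit rates for block-maximum norm pseudo-contractions. Their rate is geometric for bounded delays and polynomial for linearly growing delays; see also [5]. Wu et al. [6] proved analogous rates for two optimization methods and showed them to be order-optimal for those methods. Lower bounds for whole classes of algorithms are available for delayed first-order oracles [7], [8] and for contractions without delays [9]. These bounds use instances whose dimension grows with the time horizon. They leave open the best rate for a given network as time tends to infinity.

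We determine that rate, including the leading constant in the exponent, when messages and local computation are unrestricted. If each node makes $k$ updates per exchange, the best possible error reduction per exchange is $k^{-(1+o(1))/d}$ for large $k$. Here $d$ depends only on the block sizes. Under linearly growing delays, the polynomial rate of [4], [5] thus improves to $\exp(-\Theta(\ln^2t))$ and no further, and the contraction modulus disappears from the leading term. We also show that the rates in [4] are optimal among guarantees that do not depend on the dimension.

Several ingredients have precedents. Using evaluations of a contraction to exclude candidate fixed points underlies the sequential, centralized algorithms in [10], [11], and refining a collection of boxes is a standard technique [12]. Logarithmic gains from parallel or delayed queries are known in one-dimensional search [13], [14]. Closest to our setting, Brânzei and Li [15] trade rounds against queries for Brouwer fixed points in fixed dimension, using a central oracle and random instances on shrinking cubes. Fixed-point problems split between two parties are studied in [16], where the cost is the number of bits sent. Our hard instances borrow from pointer chasing [17] and from the layered constructions of parallel optimization [18]. The new feature is that different nodes can resolve the fixed point to different precisions at the same time. Balancing these precisions produces $d$ in both the upper and the lower bound.

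Section II describes the computational model. Section III contains the algorithm, the lower bound and the resulting optimal rates. Section IV treats power control and networks of growing size, and Section V lists some open questions.

### A. Notation and Preliminaries

We write $\mathbb N_0=\{0,1,\dots\}$ and $(s)_+=\max\{s,0\}$, and let $\mathbf 1$ be the all-ones vector. A vector $x\in\mathbb R^n$ consists of $m\ge2$ blocks $x_i\in\mathbb R^{n_i}$, and $x_{-i}$ is $x$ with block $i$ removed. Each block has a norm $|\cdot|_i$, which absorbs any positive weight. The *block-maximum norm* is

$$\|x\|=\max_{1\le i\le m}|x_i|_i .$$

We fix $\kappa\ge1$ such that $\kappa^{-1}\|x\|_\infty\le\|x\|\le\kappa\|x\|_\infty$. A *cube of level* $\ell\in\mathbb N_0$ is a set $2^{-\ell}(z+[0,1)^n)$ with $z\in\mathbb Z^n$, and $2^{-\ell}z$ is its *corner*. The symbols $C,C_0,C_1$ denote positive constants depending only on the block sizes, the norm and the contraction modulus. The value of $C$ may change between occurrences.

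## II. Asynchronous Algorithms for Block-Maximum Norm Pseudo-Contractions

Fix $c\in(0,1)$. Let $\mathcal F$ be the class of maps $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^n$ that have a fixed point $x^\star\in[0,1)^n$ with

$$\|f(x)-x^\star\|\le c\,\|x-x^\star\|,\quad\forall x\in\mathbb R^n.\tag{1}$$

Up to translation and scaling, the condition $x^\star\in[0,1)^n$ says that a bound on the initial error is known.

A *schedule* specifies the set $T^i\subseteq\mathbb N_0$ of update times of each node $i$. It also specifies the time $\tau^i_j(t)\in\{0,\dots,t\}$ of the state of node $j$ that node $i$ sees at time $t$, with $\tau_i^i(t)=t$. The classical iteration [3], [4] is

$$x_i(t+1)=\begin{cases}f_i\big(x_1(\tau_1^i(t)),\dots,x_m(\tau_m^i(t))\big),&t\in T^i,\\ x_i(t),&t\notin T^i.\end{cases}\tag{2}$$

We keep its timing and its number of evaluations, and allow any update rule.

**Definition 1** *In an* asynchronous algorithm*, node $i$ has an arbitrary state $\sigma_i(t)$ that includes an estimate $x_i(t)$ of $x_i^\star$. The initial states do not depend on $f$. At $t\in T^i$, node $i$ reads the states $\sigma_j(\tau^i_j(t))$, evaluates $f_i$ at no more than one point of its choice, and computes $\sigma_i(t+1)$. At other times its state is unchanged. The rules are measurable and may use a shared random seed.*

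**Assumption 1** *Every node updates at least once in any $B$ consecutive time steps, and $t-\tau_j^i(t)\le D(t)$ for all $i,j$ and $t\in T^i$.*

Under Assumption 1, the error of (2) is $O(c^{t/(B+D)})$ when $D$ is constant. When $D(t)=\alpha t$, it is

$$O(t^{-\xi}),\qquad \xi=\frac{\ln c}{\ln(1-\alpha)};\tag{3}$$

see [4], [5]. Our object of study is the minimax error

$$e^\star(t)=\inf_{\text{algorithms}}\ \sup_{f,\ \text{schedules}}\ \mathbb E\,\|x(t)-x^\star\|,$$

where the supremum is over $f\in\mathcal F$ and schedules satisfying Assumption 1.

## III. Main Results

Define the *effective dimension*

$$d=n-\frac1n\sum_{i=1}^mn_i^2=\sum_{i=1}^m\frac{n_i}n\,(n-n_i)\ \ge1 .$$

It enters both bounds through the identity

$$\sum_{j\ne i}n_j\Big(1+\frac{n_i-n_j}{n}\Big)=d,\quad i=1,\dots,m.\tag{4}$$

Indeed, the sum over all $j$ equals $d+n_i$, and the term $j=i$ equals $n_i$.

We begin with the upper bound. In the following algorithm, node $i$ builds successively finer sets $K_i^0,K_i^1,\dots$ that contain $x^\star$. It publishes the latest of these sets.

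**Algorithm 1** Node $i$ starts with $H_i=K_i^0=[0,1)^n$, level $\ell=1$, an empty list $Y$, and $x_i(0)=0$. At each $t\in T^i$, it does the following.

1. Intersect $H_i$ with the sets received from the other nodes.
2. If some level-$\ell$ cube outside $Y$ meets $H_i$, evaluate $f_i$ at the corner of one such cube and add that cube to $Y$.
3. If there was no such cube, *complete* level $\ell$. Let $K_i^\ell$ be the union of the cubes in $Y$ whose corner $y$ satisfies
$$|f_i(y')-y_i|_i\le c\,\|y'-y\|+2\kappa2^{-\ell}\tag{5}$$
for all corners $y'$ of cubes in $Y$. Intersect $H_i$ with $K_i^\ell$, publish $K_i^\ell$, empty $Y$, and increase $\ell$ by one.
4. Let $x_i(t+1)$ be block $i$ of any point of $H_i$.

The algorithm uses neither a clock nor any information about the schedule. Only its analysis divides time into rounds. Given a sequence $\{k_r\}$, we write

$$S_N=\sum_{r=1}^N\ln k_r .$$

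**Theorem 1** *Let $f\in\mathcal F$. Suppose that there are times $s_{r-1}<s_r'\le s_r$ and integers $1\le k_1\le k_2\le\cdots$ such that, for every $r\ge1$:*

*i) each node updates at least $k_r$ times in $[s_{r-1},s_r')$;*

*ii) $\tau_j^i(t)\ge s_r'$ for all $i,j$ and all $t\in T^i$ with $t\ge s_r$.*

*Then, for every $N\ge1$, Algorithm 1 satisfies*

$$\|x(t)-x^\star\|\le\exp\Big(-\frac{S_N}d+CN\Big),\quad\forall t\ge s_{N+2}.$$

The proof needs a count of the cubes that survive when the nodes have reached different levels.

**Lemma 1** *Let $b_1,\dots,b_m\in\mathbb N_0$, and let $H\subseteq\mathbb R^n$ satisfy*

$$|x_j-x_j'|_j\le c\,\|x-x'\|+8\kappa2^{-b_j}\tag{6}$$

*for all $x,x'\in H$ and all $j$. Then $H$ meets at most $C_0\,2^{\sum_jn_j(\ell-b_j)_+}$ cubes of level $\ell$.*

*Proof:* Decreasing $b_j$ weakens (6), so we may assume that $b_j\le\ell$ for all $j$. Fix an integer $\nu$ with $2^\nu>1+8\kappa^2/(1-c)$. Label the cube with corner $2^{-\ell}z$ by the residues of the coordinates of each block $z_j$ modulo $2^{\ell-b_j+\nu}$. There are $2^{n\nu+\sum_jn_j(\ell-b_j)}$ labels.

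Let $x,x'\in H$ lie in cubes with the same label and with corners $2^{-\ell}z$ and $2^{-\ell}z'$. Choose $j$ such that $|x_j-x_j'|_j=\|x-x'\|$. By (6), this number is at most $8\kappa2^{-b_j}/(1-c)$. Hence

$$\|z_j-z_j'\|_\infty\le1+\frac{8\kappa^2}{1-c}\,2^{\ell-b_j}<2^{\ell-b_j+\nu},$$

which forces $z_j=z_j'$. It follows that $\|x-x'\|\le\kappa2^{-\ell}$, and so $\|z-z'\|_\infty\le1+\kappa^2$. Thus, $H$ meets at most $(2\kappa^2+3)^n$ cubes with any given label. ∎

*Proof (of Theorem 1):* First, all the sets $H_i$ and $K_i^\ell$ contain $x^\star$. Assume that this holds up to the moment when node $i$ completes level $\ell$. The cube containing $x^\star$ meets $H_i$, so it belongs to $Y$. By (1), its corner $y$ satisfies

$$|f_i(y')-y_i|_i\le c\|y'-x^\star\|+\|x^\star-y\|\le c\|y'-y\|+2\kappa2^{-\ell},$$

and the cube is retained. Also, $K_i^\ell\subseteq K_i^{\ell-1}$, since every cube in $Y$ meets $K_i^{\ell-1}$ and is therefore contained in it.

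Next, let $y,y'$ be corners of retained cubes. Applying (5) to the pairs $(y,y')$ and $(y',y')$ gives $|y_i-y_i'|_i\le c\|y-y'\|+4\kappa2^{-\ell}$. Consequently,

$$|x_i-x_i'|_i\le c\|x-x'\|+8\kappa2^{-\ell},\quad\forall x,x'\in K_i^\ell.\tag{7}$$

This also holds for $\ell=0$.

With $C_1\ge1$ to be chosen below, define

$$\lambda_r=\frac1d\Big(\log_2\frac{k_r}{C_1}\Big)_+,\qquad\Lambda_r=\sum_{l=1}^r\lambda_l,\qquad b_i(r)=\Big\lfloor\Lambda_{r-1}+\frac{n_i}n\lambda_r\Big\rfloor,$$

where $\lambda_0=\Lambda_0=\Lambda_{-1}=0$. We show by induction on $r$ that every node $i$ has completed level $b_i(r)$ before time $s_r'$. Level $b_i(0)=0$ counts as completed at the start. If $\lambda_r=0$, then $b_i(r)=0$ and there is nothing to prove. Assume therefore that $k_r=C_12^{d\lambda_r}$.

Since $\lambda_{r-1}\le\lambda_r$, for all $i$ and $j$ we have

$$b_i(r)-b_j(r-1)\le1+\lambda_r\Big(1+\frac{n_i-n_j}n\Big).\tag{8}$$

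Consider a level $\ell$ with $b_i(r-1)<\ell\le b_i(r)$. By (8), there are at most $1+\lambda_r$ such levels. By the induction hypothesis and ii), every level-$\ell$ cube sampled by node $i$ from time $s_{r-1}$ onward meets

$$K_i^{\ell-1}\cap\bigcap_{j\ne i}K_j^{b_j(r-1)}.$$

By (7) and Lemma 1, this level takes at most $1+C_02^{n_i+E(\ell)}$ updates from time $s_{r-1}$ onward, where

$$E(\ell)=\sum_{j\ne i}n_j\big(\ell-b_j(r-1)\big)_+\le n+d\lambda_r .$$

The last inequality uses (4) and (8), whose right-hand side is positive. The integers $E(\ell)$ are strictly increasing once they are positive, so

$$\sum_\ell2^{E(\ell)}\le1+\lambda_r+2^{1+n+d\lambda_r}.$$

Since $1+\lambda_r\le2^{1+d\lambda_r}$, we can fix $C_1$, depending only on $C_0$ and $n$, so that these levels together take at most $C_12^{d\lambda_r}=k_r$ updates. Condition i) completes the induction.

For $t\ge s_{N+2}$, the estimate $x_i(t)$ was produced at a time no earlier than $s_{N+1}$. At that time, $H_i\subseteq K_j^{b_j(N+1)}$ for all $j$, and $b_j(N+1)\ge\Lambda_N-1$. By (7), the diameter of $H_i$ was at most $16\kappa2^{-\Lambda_N}/(1-c)$. The result follows because $x^\star\in H_i$ and $\Lambda_N\ln2\ge(S_N-N\ln C_1)/d$. ∎

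We now turn to the converse. Times $0=s_0<s_1<\cdots$ are called *barriers* of a schedule if $\tau_j^i(t)\le s_{r-1}$ whenever $j\ne i$ and $t\in T^i\cap[s_{r-1},s_r)$. The interval $[s_{r-1},s_r)$ is *round* $r$.

**Theorem 2** *Consider a schedule with barriers $\{s_r\}$ in which each node updates at most $k_r$ times in round $r$, where $1\le k_1\le k_2\le\cdots$. For every $N\ge1$, there is a random map $f\in\mathcal F$, always a contraction with modulus at most $c$, such that every asynchronous algorithm satisfies*

$$\mathbb E\|x(t)-x^\star\|\ge\exp\Big(-\frac{S_{N+2}}d-C\sqrt{NS_{N+2}}-CN\Big),\quad\forall t\le s_N .$$

*This holds even if the algorithm knows the schedule.*

In the construction, each digit of a block of the fixed point is stored in a random table, at an address formed by the preceding digits of the other blocks. A node cannot recognize the correct address from its own table.

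*Proof:*

*Step 1) The map.* Fix an integer $q\ge2$, and let

$$a=\frac c{4n\kappa^2},\qquad M=\lceil5/a\rceil\,q\ \ge4q.$$

An *$i$-word* of length $p\ge0$ is a sequence $v=(v^1,\dots,v^p)$ of vectors in $\{0,\dots,q-1\}^{n-n_i}$. We write $|v|=p$. For $p\ge1$ and $z\in\mathbb R^{n-n_i}$, set

$$\zeta_v=\sum_{l=1}^pM^{-l}v^l,\qquad\phi_v(z)=\min\Big\{1,\big(2-4M^p\|z-\zeta_v\|_\infty\big)_+\Big\}.$$

For the empty word, set $\phi_v\equiv1$. The *cell* of $v$ is $Q_v=\{\phi_v>0\}$. For $p\ge1$, it is the open $\|\cdot\|_\infty$-ball of radius $M^{-p}/2$ about $\zeta_v$, and $\phi_v=1$ within distance $M^{-p}/4$ of $\zeta_v$.

Distinct $i$-words of equal length have disjoint cells. Since $M\ge4q$, the cell of any proper extension of $v$ lies in $\{\phi_v=1\}$. Hence the sets $\{0<\phi_v<1\}$ are pairwise disjoint.

For every $i$ and every $i$-word $v$, draw an independent uniform *entry* $U_i(v)\in\{0,\dots,q-1\}^{n_i}$. Define

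$$F_i(y)=\sum_vM^{-|v|-1}\phi_v(y_{-i})\,U_i(v).$$

At most one term of each length is nonzero, so the series converges uniformly. Each term is $4q/M$-Lipschitz in $\|\cdot\|_\infty$. Along any segment, its derivative vanishes almost everywhere outside $\{0<\phi_v<1\}$. By disjointness, $F$ is also $4q/M$-Lipschitz.

Define digits $u^p\in\{0,\dots,q-1\}^n$ and *true words* $v_i(p)$ recursively by

$$v_i(p)=(u_{-i}^1,\dots,u_{-i}^p),\qquad u_i^{p+1}=U_i(v_i(p)),\quad p\ge0.$$

The point $y^\star=\sum_{p\ge1}M^{-p}u^p$ lies in $[0,1/4]^n$ and satisfies

$$\|y_{-i}^\star-\zeta_{v_i(p)}\|_\infty\le M^{-p}/4,\quad p\ge1.\tag{9}$$

Therefore $F(y^\star)=y^\star$. Finally, let

$$J=a\mathbf 1\mathbf 1^T,\qquad\Psi(x)=x-Jx-\tfrac14\mathbf 1,\qquad f(x)=Jx+\tfrac14\mathbf 1+F(\Psi(x)).\tag{10}$$

The affine terms are included for use in Section IV. In $\|\cdot\|_\infty$, the map $\Psi$ is $5/4$-Lipschitz, so $F\circ\Psi$ is $a$-Lipschitz and $f$ is $(n+1)a$-Lipschitz. Thus $f$ is a contraction in $\|\cdot\|$ with modulus at most $\kappa^2(n+1)a\le c$. Its fixed point satisfies $\Psi(x^\star)=y^\star$, so

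$$x^\star=\sum_{l\ge0}J^l\big(y^\star+\tfrac14\mathbf 1\big)\in[1/4,2/3]^n .$$

Hence $f\in\mathcal F$.

*Step 2) Probes.* Condition on the seed, so that the algorithm is deterministic. We may assume that every update makes one evaluation. Evaluating $f_i$ at $x$ is equivalent to querying $F_i$ at $y=\Psi(x)$. We say that this query *reads* the entries $U_i(v)$ with $y_{-i}\in Q_v$. These entries determine the answer.

A *probe of node $i$ in round $r$* is any point $y$ that is a function of the table $U_i$ and of all queries and answers in the earlier rounds. By the barrier property, every query of node $i$ in round $r$ is such a probe. The *depth* $h$ of the probe is the number of $p\ge0$ with $y_{-i}\in Q_{v_i(p)}$. As the cells are nested, these are exactly the indices $p<h$.

Let $h_j(r)$ be the largest depth of a query of node $j$ in rounds $1,\dots,r$, or zero if there is none. After round $r$, the entry $U_j(v_j(p))$ has been read if and only if $p<h_j(r)$.

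*Step 3) A single probe.* For a probe $y$ of node $i$ in round $r$, we claim that

$$Z:=\sum_{j\ne i}n_j\big(h-1-h_j(r-1)\big)_+\quad\text{satisfies}\quad\Pr(Z\ge z)\le q^{-z},\quad\forall z>0.\tag{11}$$

Applied round by round, this also shows that all depths are finite almost surely.

Condition on $U_i$. Let $\mathcal R$ be the set of positions in the other tables that were read before round $r$. Changing entries of those tables outside $\mathcal R$ changes no query or answer before round $r$. It therefore changes neither $\mathcal R$ nor $y$.

For an $i$-word $v$ of length $p$, let $\bar v^l$ be $v^l$ with the missing block filled in by $U_i(v^1,\dots,v^{l-1})$. If $v$ is a true word, then $\bar v^l=u^l$, and so

$$U_j(\bar v_{-j}^1,\dots,\bar v_{-j}^{l-1})=\bar v_j^l,\qquad j\ne i,\quad1\le l\le p.\tag{12}$$

For any $v$, the positions on the left of (12) are distinct. Let $A(v)$ be the set of those outside $\mathcal R$. Give each position in table $j$ the weight $n_j$, and let $\omega(v)$ be the total weight of $A(v)$. For true words,

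$$\omega(v_i(p))=\sum_{j\ne i}n_j\big(p-h_j(r-1)\big)_+ .$$

Let $V$ be the shortest $i$-word with $y_{-i}\in Q_V$ and $\omega(V)\ge z$, if there is one. The words whose cells contain $y_{-i}$ are prefixes of one another. Hence, if $Z\ge z$, then $V$ exists and is a true word.

The pair $(V,A(V))$ is a function of $y$ and $\mathcal R$. For a fixed pair $(v,A)$, the event $\{V=v,\ A(V)=A\}$ is therefore invariant under changes of the entries in $A$, and so it is independent of them. Given this event, those entries take the values required by (12) with probability at most $q^{-z}$. Summing over the countably many pairs $(v,A)$ proves (11).

*Step 4) All rounds.* In round $r$, we consider the actual queries together with the points $\Psi(x(t))$ for $s_{r-2}<t\le s_{r-1}$, where $s_{-1}=-1$. The latter are regarded as probes of node 1. Estimates change only at updates and $\{k_r\}$ is nondecreasing, so there are at most $3mk_r$ probes in total.

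Let $Z_r$ be the largest value of $Z$ among these probes. For this proof, define

$$\lambda_r=\frac{\log_q(3mk_r)}d,\qquad\eta_r=(Z_r-d\lambda_r)_+,\qquad\Lambda_r=\sum_{l=1}^r\lambda_l,\qquad\Gamma_r=\sum_{l=1}^r\eta_l .$$

By (11) and a union bound,

$$\Pr(\eta_r>z)\le q^{-z}\quad(z\ge0),\qquad\mathbb E\,\eta_r\le\frac1{\ln q}<2.\tag{13}$$

Put $\beta_i(r)=r+\Lambda_r+n_i\lambda_{r+1}/n$. We show by induction that each of these probes of node $i$ in round $r$ has depth at most $\beta_i(r)+\Gamma_r$. This bound is nonnegative and nondecreasing in $r$, so the induction hypothesis gives $h_j(r-1)\le\beta_j(r-1)+\Gamma_{r-1}$. For a probe of depth $h$, it follows that

$$\sum_{j\ne i}n_j\big(h-1-\beta_j(r-1)-\Gamma_{r-1}\big)\le Z_r\le d\lambda_r+\eta_r .$$

On the other hand, (4) and $\lambda_{r+1}\ge\lambda_r$ give

$$\sum_{j\ne i}n_j\big(\beta_i(r)-1-\beta_j(r-1)\big)\ge d\lambda_r .$$

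Subtracting yields $(n-n_i)(h-\beta_i(r)-\Gamma_{r-1})\le\eta_r$, which completes the induction.

For $t\le s_N$, the point $y=\Psi(x(t))$ is one of our probes in a round no later than $N+1$. If its depth is $h$, then $y_{-1}\notin Q_{v_1(h)}$. By (9), $\|y-y^\star\|_\infty\ge M^{-h}/4$, and hence $\|x(t)-x^\star\|\ge M^{-h}/(5\kappa)$. Thus,

$$\ln\frac1{\|x(t)-x^\star\|}\le\ln(5\kappa)+\big(N+1+\Lambda_{N+2}+\Gamma_{N+1}\big)\ln M.\tag{14}$$

Write $S=S_{N+2}$. Since $\ln M\le\ln q+C$, (13) shows that the expectation of the right-hand side is at most

$$\frac Sd+\frac{CS}{\ln q}+CN\ln q .$$

Choosing $q=\lceil2e^{\sqrt{S/N}}\rceil$ and applying Jensen's inequality proves the theorem. ∎

The exponents in Theorems 1 and 2 have leading terms of the same form. We now evaluate them for three classes of delays.

**Theorem 3** *Fix the block sizes, the norm and $c\in(0,1)$, and let Assumption 1 hold.*

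*a) If $D(t)=\alpha t$ with $\alpha\in(0,1)$, then*

$$\lim_{t\to\infty}\frac{\ln(1/e^\star(t))}{\ln^2t}=\frac1{2d\,\ln\frac1{1-\alpha}} .$$

*b) If $D(t)=\gamma t^\delta$ with $\gamma>0$ and $\delta\in(0,1)$, then*

$$\lim_{t\to\infty}\frac{\ln(1/e^\star(t))}{t^{1-\delta}\ln t}=\frac{\delta}{d\,\gamma\,(1-\delta)} .$$

*c) If $D(t)=D$ is a positive integer, then the lower and upper limits of $t^{-1}\ln(1/e^\star(t))$ as $t\to\infty$ are both*

$$(1+o(1))\,\frac{\ln(D/B)}{d\,D},$$

*where $o(1)\to0$ as $D/B\to\infty$.*

*Algorithm 1 attains these rates.*

*Proof:* For the upper bounds on $e^\star(t)$, fix $\epsilon>0$ and let

$$s_0=1,\qquad k_r=\lceil\epsilon D(s_{r-1})/B\rceil,\qquad s_r'=s_{r-1}+Bk_r .$$

Let $s_r$ be the least integer such that $t-D(t)\ge s_r'$ for all integers $t\ge s_r$. Every schedule obeying Assumption 1 then satisfies the conditions of Theorem 1. We apply that theorem with the largest $N$ such that $s_{N+2}\le t$.

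In case a), let $\theta=(1+\epsilon\alpha)/(1-\alpha)$. Then $0\le s_r-\theta s_{r-1}=O(1)$, so both $\ln s_r$ and $\ln k_r$ equal $r\ln\theta+O(1)$. Hence

$$N=\frac{\ln t}{\ln\theta}+O(1),\qquad S_N=\frac{\ln^2t}{2\ln\theta}+O(\ln t).\tag{15}$$

In case b), $s_r-s_{r-1}\sim(1+\epsilon)\gamma s_{r-1}^\delta$. Thus $s_r^{1-\delta}\sim(1+\epsilon)\gamma(1-\delta)r$ and $\ln k_r\sim\frac\delta{1-\delta}\ln r$. Hence

$$N\sim\frac{t^{1-\delta}}{(1+\epsilon)\gamma(1-\delta)},\qquad S_N\sim\delta N\ln t.\tag{16}$$

In both cases $N=o(S_N)$. In case c), $s_r-s_{r-1}\le(1+\epsilon)D+B$. For large $D/B$, the lower limit is therefore at least

$$\frac{d^{-1}\ln(\epsilon D/B)-C}{(1+\epsilon)D+B}.$$

Algorithm 1 does not depend on $\epsilon$, so we may let $\epsilon\to0$ after taking the other limits.

For the lower bounds on $e^\star(t)$, we use the delay pattern of [6]. Let $s_0=0$, and let $s_r$ be the least $t\in\mathbb N_0$ with $t-D(t)>s_{r-1}$. All nodes update at the multiples of $B$, and $\tau_j^i(t)=s_{r-1}$ for $j\ne i$ throughout round $r$. This schedule satisfies Assumption 1. We apply Theorem 2 with

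$$k_r=\max_{l\le r}\lceil(s_l-s_{l-1})/B\rceil$$

and the least $N$ such that $t\le s_N$.

In cases a) and b), the calculations above give (15) and (16) with $\epsilon=0$. Moreover, $S_{N+2}\sim S_N$ and $N=o(S_N)$, so the bounds match. In case c), $s_r=r(D+1)$ and $k_r=k=\lceil(D+1)/B\rceil$. The upper limit is then at most $(d^{-1}\ln k+C\sqrt{\ln k}+C)/(D+1)$. ∎

In case a), the hard map need not depend on the horizon. Keep $q$ fixed in the proof of Theorem 2. By (13) and the Borel–Cantelli lemma, $\Gamma_N=O(N\ln N)$ almost surely. On the schedule just constructed, (14) and (15) then give

$$\limsup_{t\to\infty}\frac{\ln(1/\|x(t)-x^\star\|)}{\ln^2t}\le\frac{\ln M}{\ln q}\cdot\frac1{2d\,\ln\frac1{1-\alpha}}$$

almost surely, for any given algorithm. The factor $\ln M/\ln q$ is arbitrarily close to one for large $q$.

**Example 1** For scalar blocks, $d=n-1$. For two nodes, $d=2n_1n_2/(n_1+n_2)$ is the harmonic mean of the block sizes. In particular, $d<2$ if one of the two blocks is scalar, however large the other is. Three blocks of sizes $1,1,98$ give $d=3.94$, whereas two blocks of size $50$ give $d=50$. The optimal exponent therefore depends strongly on how the variables are divided among the nodes, which is not visible in (3).

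## IV. Optimal Rates for Power Control in Wireless Networks

The application in [4] is power control, where each of $n$ users holds one transmit power and the desired allocation is the fixed point of an interference function. Such functions are monotone, and one might hope that this permits faster algorithms.

**Definition 2 ([19])** *Given a vector $w>0$, a map $f:\mathbb R^n_+\to\mathbb R^n_+$ is a* $c$-contractive interference function *if, componentwise, $f(x)>0$, $f(x)\ge f(x')$ whenever $x\ge x'$, and $f(x+\epsilon w)\le f(x)+c\epsilon w$ for all $\epsilon>0$.*

Every such map is a contraction on $\mathbb R^n_+$ with modulus at most $c$ in the norm $\max_i|x_i|/w_i$ [19]. As in Definition 1, we assume that user $i$ can evaluate $f_i$ at a power vector of its choice.

**Corollary 1** *Fix $n\ge2$, $c$ and $w$, and let all blocks be scalar. Theorem 3 holds, with $d=n-1$, when $\mathcal F$ is replaced by the $c$-contractive interference functions whose fixed point lies in $[0,1)^n$.*

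*Proof:* Algorithm 1 evaluates $f$ only in $[0,1)^n$, so the upper bounds apply. For the lower bounds, construct (10) for the norm $\max_i|x_i|/w_i$. This map is positive on $\mathbb R_+^n$ because $F\ge0$. If $x\ge x'$, then $J(x-x')\ge a\|x-x'\|_\infty\mathbf 1$, while $F\circ\Psi$ is $a$-Lipschitz in $\|\cdot\|_\infty$. Hence $f(x)\ge f(x')$. The last condition in Definition 2 follows from the contraction property. ∎

The constants in Theorem 1 depend on the dimension. The next result shows that any improvement on (3) must depend on it.

**Theorem 4** *Let $N,t,g$ be positive integers with $\binom{2g}g\ge8g(N+1)t$. Consider $n=2g(N+1)$ scalar nodes and a schedule with barriers $\{s_r\}$ such that $t\le s_N$. For every asynchronous algorithm, there is a $c$-contractive interference function, with $w=\mathbf 1$ and $x^\star\in[0,1)^n$, such that*

$$\mathbb E\|x(t)-x^\star\|_\infty\ge c^N/24 .$$

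*Proof:* Divide the nodes into groups $G_1,\dots,G_{N+1}$ of size $2g$. Choose independent uniform $g$-element subsets $P_l\subset G_l$. Let $\mu_l(y)$ be the $(g+1)$st largest coordinate of $y$ in $G_l$. For $i\in G_1$, set $F_i=1$ if $i\in P_1$ and $F_i=0$ otherwise. For $i\in G_{l+1}$, set

$$F_i(y)=\begin{cases}c\max\{\mu_l(y),\ \min_{j\in P_l}y_j\},&i\in P_{l+1},\\ c\,\mu_l(y),&i\notin P_{l+1}.\end{cases}$$

The map $F$ is monotone and $c$-Lipschitz in $\|\cdot\|_\infty$. Its fixed point $y^\star$ equals $c^{l-1}$ on $P_l$ and zero on $G_l\setminus P_l$. Therefore

$$f(x)=\tfrac13\big(\mathbf 1+F(3x-\mathbf 1)\big)$$

is a $c$-contractive interference function with $x^\star=(\mathbf 1+y^\star)/3$. Evaluating $f_i$ is equivalent to querying $F_i$.

Fix the seed. Consider a modified run in which, during round $r$, every node in $G_{l+1}$ with $l\ge r$ receives the answer $c\mu_l(y)$ to a query $y$. By induction, the first $r$ rounds of this run depend only on $P_1,\dots,P_r$. By the barrier property, a query made in round $r$ by a node in $G_{l+1}$, $l\ge r$, is then independent of $P_l$.

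The modified answer to this query is wrong only if $\min_{j\in P_l}y_j>\mu_l(y)$. For a given $y$, this holds for at most one choice of $P_l$. There are at most $nt$ queries before time $t$. Hence the modified and actual runs agree up to time $t$ with probability at least $1-nt/\binom{2g}g\ge3/4$.

In the modified run, $x(t)$ is independent of $P_{N+1}$. For $i\in G_{N+1}$, the coordinate $x_i^\star$ takes two equally likely values that differ by $c^N/3$. The error is thus at least $c^N/6$ with probability at least $1/2$ in the modified run, and with probability at least $1/4$ in the actual run. Averaging over the seed and choosing the worst subsets proves the claim. ∎

For $D(t)=\alpha t$, the barriers in the proof of Theorem 3 satisfy $s_r\ge(1-\alpha)^{1-r}$ for $r\ge1$. We may therefore take $N=1+\lceil\ln t/\ln\frac1{1-\alpha}\rceil$ and $g=O(\ln t)$. With $n=O(\ln^2t)$ users, every algorithm then has worst-case expected error at least $c^2t^{-\xi}/24$, which matches (3).

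The same conclusion holds for the rate $c^{1/(2B-1)}$ obtained in [4] under partial asynchronism, that is, for $D=B-1$. Take the barriers $s_r=r(2B-1)$, and let every node update at times $s_r$ and $s_r+B-1$, reading the other nodes' states from time $s_r$. Theorem 4 gives the lower bound $c^{1+t/(2B-1)}/24$ with $n=O(t\ln t)$ users. In fixed dimension, Theorem 2 applies to this schedule with $k_r=2$ and gives $e^\star(t)\ge\exp(-C\lceil t/(2B-1)\rceil)$. A slowdown proportional to $B$ is thus unavoidable even for two users.

**Example 2** Take four users and $c=0.7146$, as in the numerical example of [4], and allow delays up to $t/2$. The guarantee (3) has $\xi\approx0.485$. By Corollary 1, the minimax error over $c$-contractive interference functions is

$$\exp\Big(-(1+o(1))\frac{\ln^2t}{6\ln2}\Big)=t^{-(1+o(1))(\log_2t)/6}.$$

The same expression holds for every other fixed $c\in(0,1)$ and $B$.

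## V. Conclusions and Future Directions

The rates in [4] for bounded and linearly growing delays are the best possible among guarantees that hold in every dimension. For a fixed network with growing delays, they can be improved by an unbounded factor in the exponent. For the delay classes in Theorem 3, the optimal exponent is governed by the effective dimension $d=n-\sum_in_i^2/n$.

These results concern the information obtainable from evaluations of $f$. Algorithm 1 sends lists of cubes, and the constant $C_1$ in its analysis is exponential in $n$, so we make no claim about its performance over short horizons. It remains open what can be achieved with messages of a bounded number of bits, how the rates change for smooth maps, and how the minimax error behaves between fixed $n$ and $n$ of order $\ln^2t$.

## References

[1] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

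[2] G. M. Baudet, "Asynchronous iterative methods for multiprocessors," *Journal of the ACM*, vol. 25, pp. 226–244, 1978.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation*. Prentice-Hall, 1989.

[4] H. R. Feyzmahdavian and M. Johansson, "On the convergence rates of asynchronous iterations," *IEEE Conference on Decision and Control*, 2014.

[5] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," *Journal of Machine Learning Research*, vol. 24, 2023. arXiv:2109.04522.

[6] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson, "Optimal convergence rates of totally asynchronous optimization," arXiv:2203.04611, 2022.

[7] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *Algorithmic Learning Theory*, 2020.

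[8] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

[9] U. Jang and E. K. Ryu, "Higher-order derivatives do not accelerate the computation of fixed points," arXiv:2607.05947, 2026.

[10] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," *ACM Symposium on Theory of Computing*, 2024. arXiv:2403.19911.

[11] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv:2503.16089, 2025.

[12] M. Dellnitz and A. Hohmann, "A subdivision algorithm for the computation of unstable manifolds and global attractors," *Numerische Mathematik*, vol. 75, 1997.

[13] S. Gal and W. L. Miranker, "Optimal sequential and parallel search for finding a root," *Journal of Combinatorial Theory, Series A*, vol. 23, pp. 1–14, 1977.

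[14] A. Ambainis, S. A. Bloch, and D. L. Schweizer, "Delayed binary search, or playing twenty questions with a procrastinator," *Algorithmica*, vol. 32, 2002.

[15] S. Brânzei and J. Li, "The query complexity of local search and Brouwer in rounds," *Conference on Learning Theory*, 2022. arXiv:2101.00061.

[16] A. Ganor, Karthik C. S., and D. Pálvölgyi, "On communication complexity of fixed point computation," arXiv:1909.10958, 2019.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.

[18] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, 1994.

[19] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," *IEEE Transactions on Wireless Communications*, vol. 11, pp. 4494–4502, 2012.
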